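# Smallest Interpolants for the λ-Calculus with Sums Are Not Computable

Claude

*Autonomous unpublished manuscript*

### And Conversion of Bidirectional Normal Forms Is coNEXPTIME-Complete

**Abstract.** Lennon-Bertrand and Saurin describe the normal forms of the simply-typed λ-calculus with sums by bidirectional typing, and compute a proof-relevant interpolant from each of them. Their normal forms are not canonical and their interpolants are not smallest. We prove limits on repairing either defect, for the constant-free calculus with full βη-conversion. It is undecidable whether $(o\to o)\to o$ is a proof-relevant interpolant of a normal form, even for one fixed sequent, and no algorithm finds an interpolating type of least size. Every polynomial-time procedure misses that size by a factor linear in its input, infinitely often. Finally, conversion between normal forms is coNEXPTIME-complete. The upper bound holds at all types and uses low-degree polynomials to shrink separating models.

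## 1 Introduction

**Proof-relevant interpolation.** A Craig interpolant of $\Gamma\vdash T$ is a formula $M$ in the shared vocabulary with $\Gamma\vdash M$ and $M\vdash T$. For the λ-calculus with sums (STLC+), Čubrić [2] proved that a given term $\Gamma\vdash t:T$ can itself be factored through such a type. Lennon-Bertrand and Saurin [1] recently turned this theorem into a structural recursion on bidirectionally typed normal forms, and verified it in Rocq.

**The size of interpolants.** The type $M$ is an interface between two parts of a program, so one would like it to be small. The type computed in [1] follows the syntax of $t$, and its authors note that it differs from Čubrić's. Could a better procedure return a smallest one?

Without proof terms, this is possible. A candidate can be checked in polynomial space [10], so it suffices to enumerate candidates. With proof terms, we show that even checking one fixed candidate is undecidable.

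**Two notions of normal form.** The normal forms of [1] have the subformula property, but distinct ones can be convertible. The same paper contrasts them with Scherer's stronger forms [5], which decide conversion. We measure the distance between the two notions by the complexity of conversion on the weaker forms.

With function types alone, normal forms can be compared in polynomial time, whereas comparing arbitrary terms is non-elementary [8]. With sums, the η-law allows case analysis on arbitrary terms, so it is not evident that normalising helps. We show that the problem becomes elementary and remains provably intractable.

**Contributions.** We work without constants or added equations, and conversion includes all β- and η-laws. We measure an interpolant by its number of leaves.

1. For normal forms of one fixed sequent, it is undecidable whether $(o\to o)\to o$ is an interpolant, and whether there is an interpolant with at most three leaves. Hence smallest interpolants are not computable (Theorem 14).
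2. It is NEXPTIME-hard to distinguish normal judgements of size $N$ whose interpolants all have at least $N/5$ leaves from those interpolated by $\top$ (Theorem 11).
3. Conversion of normal forms is coNEXPTIME-complete, and hardness holds for one fixed sequent (Theorem 9).

**Organisation.** Section 2 recalls the calculus. Section 3 treats conversion and Section 4 interpolation. The undecidability proof is independent of Section 3. Section 5 discusses related work and Section 6 concludes.

**Notations.** We write $|A|$ and $\|A\|$ for the numbers of nodes and leaves of a type. Since $|A|=2\|A\|-1$, both measures give the same smallest interpolants. The *size* of a judgement is the total number of nodes in its terms, its result type and the types of its context. Logarithms are in base 2.

## 2 The simply-typed λ-calculus with sums

### 2.1 Syntax

Types are built from base types, $\top$ and $\bot$ using $\times$, $+$ and $\to$. Projections $\pi_i$ and injections $\mathsf{in}_i$ are indexed by $i\in\{0,1\}$. The eliminators of $+$ and $\bot$ are $\mathsf{if}(s,x.u_0,x.u_1)$ and $\mathsf{raise}\,s$. We put $\mathbb B=\top+\top$, $\mathsf{tt}=\mathsf{in}_0\star$ and $\mathsf{ff}=\mathsf{in}_1\star$, and write conditionals on $\mathbb B$ as usual.

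**Definition 1 (Normal forms [1]).** *Neutrals* $n$ and *normal forms* $u$ are the well-typed terms of the grammar

$$
\begin{aligned}
n&::=x\mid\pi_i\,n\mid n\,u\\
u&::=\star\mid(u,u)\mid\lambda x.u\mid\mathsf{in}_i\,u\mid\underline n\mid\mathsf{raise}\,n\mid\mathsf{if}(n,x.u,x.u).
\end{aligned}
$$

Here $\underline n$ is $n$ regarded as a normal form. We omit the underline in examples. Neutrals infer their type and normal forms are checked against one, written $\Gamma\vdash u\Leftarrow T$. This judgement determines the type of every subterm, and each such type is a subformula of $\Gamma,T$. Every term reduces to a normal form [1], which can therefore be computed.

### 2.2 Equations and models

*Conversion* $\equiv$ is the congruence generated by the β- and η-laws of all type formers. It contains reduction. A *finite model* assigns a finite, possibly empty, set to each base type and interprets the other types set-theoretically.

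**Theorem 2 (Scherer [5]).** *Conversion is decidable. Two terms are convertible if and only if they have the same denotation in every finite model and every environment.*

**Definition 3 (Interpolant [1]).** A type $M$ is an *interpolant* of $\Gamma\vdash t:T$ if:

- every base type occurring positively (resp. negatively) in $M$ does so in both $\Gamma$ and $T$;
- there are terms $\Gamma\vdash l:M$ and $y:M\vdash r:T$ with $t\equiv r[l/y]$.

Every term has an interpolant [1, 2].

## 3 The complexity of conversion between normal forms

### 3.1 Lower bound

Consider sentences

$$\Psi=\exists F_1\dots F_a\ \forall x_1\dots x_m.\ \psi\qquad(m\ge1).$$

The $x_i$ are Boolean variables, the $F_j$ are Boolean functions, and $\psi$ is a propositional formula in the $x_i$ and in applications of the $F_j$ to tuples of variables. Truth of these *dependency quantified Boolean formulas* is NEXPTIME-complete [6]. We may assume that $\psi$ uses only negation and nand.

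The obvious translation of $\psi$ is not normal, because a normal form can only branch on a neutral. We therefore let a variable play the role of the connectives. Fix the context

$$\Gamma_0=\ Q:(\mathbb B\to\mathbb B)\to\mathbb B,\quad \mathit{nil}:o,\quad \mathit{cons}:\mathbb B\to o\to o,\quad P:o\to\mathbb B .$$

Put $x_i^*=x_i$. Translate $F_j(\vec x)$ as $P(\mathit{cons}\,u_1(\cdots(\mathit{cons}\,u_e\,\mathit{nil})))$, where $u_1,\dots,u_e$ lists a fixed-width binary code of $j$ followed by $\vec x$. With $y$ fresh, put

$$
\begin{aligned}
(\neg\varphi)^*&=Q(\lambda y.\varphi^*),\\
(\varphi\ \mathrm{nand}\ \chi)^*&=Q(\lambda y.\,\mathsf{if}\ y\ \mathsf{then}\ \varphi^*\ \mathsf{else}\ \chi^*),\\
(\forall x.\varphi)^*&=Q(\lambda y.\,Q(\lambda x.\varphi^*)).
\end{aligned}
$$

All these terms are neutral, and no subformula is duplicated.

For normal forms $u,v$ of the same type, let $G_\Psi(u,v)$ be the nested conditional that performs five tests in turn:

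- $Q(\lambda x.\mathsf{tt})$ is false;
- $Q(\lambda x.\mathsf{ff})$, $Q(\lambda x.x)$ and $Q(\lambda x.\,\mathsf{if}\ x\ \mathsf{then}\ \mathsf{ff}\ \mathsf{else}\ \mathsf{tt})$ are true;
- $(\forall\vec x.\psi)^*$ is true.

It returns $v$ at the first failure, and $u$ if there is none. It is a normal form computable in polynomial time.

**Lemma 4 (Guard).** *$\Psi$ is true if and only if some environment in some finite model passes all five tests.*

*Proof.* The first four tests say exactly that $Q$ denotes $g\mapsto\neg(g\,\mathsf{tt}\wedge g\,\mathsf{ff})$. In that case, by induction, $\varphi^*$ denotes the truth value of $\varphi$ for the functions $F_j$ encoded by $\mathit{nil}$, $\mathit{cons}$ and $P$. Thus an environment passing all the tests provides witnesses for $\Psi$.

Conversely, any witnesses can be encoded. Interpret $o$ as the bit strings up to a sufficient length, $\mathit{nil}$ as the empty string, and $\mathit{cons}$ as prefixing followed by truncation. Let $P$ be the table of the $F_j$. ∎

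### 3.2 An oracle semantics for normal forms

Fix $\Gamma\vdash s,t\Leftarrow T$ of size $N$, and let $\Sigma$ be the set of subformulas of $\Gamma,T$. Writing down an element of a type in $\Sigma$ can take non-elementary space, even in a two-element model. We replace elements by names and record only the questions asked about them.

**Long forms.** A normal form is *long* if $\underline n$ occurs only at base types. Define *depth* by $d(x)=d(\star)=0$ and

$$d(\mathsf{if}(n,x.u_0,x.u_1))=1+d(n)+\max(d(u_0),d(u_1)).$$

Every other former, including the underline, adds one to the largest depth of its immediate subterms. Expand neutrals as follows:

$$
\begin{aligned}
E_b(n)&=\underline n,& E_{A\times B}(n)&=(E_A(\pi_0n),E_B(\pi_1n)),\\
E_\top(n)&=\star,& E_{A\to B}(n)&=\lambda x.E_B(n\,E_A(x)),\\
E_\bot(n)&=\mathsf{raise}\,n,& E_{A+B}(n)&=\mathsf{if}(n,x.\mathsf{in}_0E_A(x),x.\mathsf{in}_1E_B(x)).
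\end{aligned}
$$

Induction on $A$ gives $E_A(n)\equiv n$ and $d(E_A(n))\le d(n)+2|A|$. Expanding every underline from the inside out, each original node contributes at most $2N$ to the depth. So, in exponential time, we can replace $s,t$ by long forms of depth at most $h=2N^2$. We assume this has been done.

**Live types.** A *pattern* says which base types are nonempty. It determines which types are nonempty. We call these *live* and the others *dead*. We consider only patterns making every type in $\Gamma$ live. In a context of live types, every term has a live type.

**Definition 5 (Oracles).** Fix a pattern and a finite set $J$. For $A\in\Sigma$, put $I(A)=\emptyset$ if $A$ is dead, is $\top$, or is a function type with dead domain. Otherwise put

$$
\begin{aligned}
I(b)&=J,& I(A_0\times A_1)&=I(A_0)\sqcup I(A_1),\\
I(A\to B)&=J\times I(B),& I(A_0+A_1)&=\{\bullet\}\sqcup I(A_0)\sqcup I(A_1).
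\end{aligned}
$$

An *observation* of type $A$ is a vector in $\mathbb F_2^{I(A)}$. At sum types we write $\iota_0v=(0,v,\vec0)$ and $\iota_1v=(1,\vec0,v)$.

*Spines* are the following formal expressions, all of live type:

- the variables of $\Gamma$, and a *name* $\langle A,j\rangle$ of type $A$ for each live $A\in\Sigma$ and $j\in J$;
- $\sigma.i$ of type $A_i$, if $\sigma$ has type $A_0\times A_1$ or $A_0+A_1$ and $A_i$ is live;
- $\sigma\cdot v$ of type $B$, if $\sigma$ has type $A\to B$, $A$ is live, and $v$ is an observation of type $A$.

A *query* is a spine whose type is a sum of two live types, or a pair $(\sigma,j)$ with $\sigma$ of base type and $j\in J$. An *oracle* consists of a pattern, a set $J$, and a map $\Omega$ from queries to $\mathbb F_2$. Its *width* is $|J|$.

For $\sigma$ of sum type, let $\mathrm{tag}(\sigma)$ be $\Omega(\sigma)$ if both summands are live, and the index of the live summand otherwise.

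Given an assignment $\theta$ of spines to variables, a neutral evaluates to a spine and a long form to an observation:

$$
\begin{gathered}
[x]_\theta=\theta(x),\qquad[\pi_in]_\theta=[n]_\theta.i,\qquad[n\,u]_\theta=[n]_\theta\cdot[u]_\theta,\\
[\star]_\theta=(),\qquad[(u,v)]_\theta=([u]_\theta,[v]_\theta),\qquad[\mathsf{in}_iu]_\theta=\iota_i[u]_\theta,\\
[\underline n]_\theta=\big(\Omega([n]_\theta,j)\big)_{j\in J},\qquad
[\lambda x^A.u]_\theta=\big([u]_{\theta,\,x\mapsto\langle A,j\rangle}\big)_{j\in J},\\
[\mathsf{if}(n,x.u_0,x.u_1)]_\theta=[u_i]_{\theta,\,x\mapsto\sigma.i}\quad\text{where }\sigma=[n]_\theta,\ i=\mathrm{tag}(\sigma).
\end{gathered}
$$

An abstraction with dead domain evaluates to the empty vector. Evaluation thus stays in live contexts and never reaches $\mathsf{raise}$. The oracle *separates* $s$ and $t$ if $[s]_{\mathrm{id}}\ne[t]_{\mathrm{id}}$.

Normality is essential here: an abstraction is never applied, so its body only needs to be evaluated at names.

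**Lemma 6 (Adequacy).** *$s\not\equiv t$ if and only if some oracle separates them.*

*Proof.* Consider an oracle and a finite model with the same pattern. Let ${\downarrow}:[\![A]\!]\to\mathbb F_2^{I(A)}$ be maps for the live $A\in\Sigma$. Let $\uparrow$ be a partial map sending spines to elements of their types, defined on all variables and names. Say that these data *fit* if two conditions hold.

**(F1)** We have ${\downarrow}(a,b)=({\downarrow}a,{\downarrow}b)$ and ${\downarrow}\mathsf{in}_ia=\iota_i{\downarrow}a$. For $g$ with live domain $A$, we have ${\downarrow}g=\big({\downarrow}(g({\uparrow}\langle A,j\rangle))\big)_{j\in J}$.

**(F2)** Whenever ${\uparrow}\sigma$ is defined, the equation for its type holds, with its right side defined:

$$
\begin{aligned}
&\text{product:}&{\uparrow}\sigma&=({\uparrow}(\sigma.0),{\uparrow}(\sigma.1)),\\
&\text{sum:}&{\uparrow}\sigma&=\mathsf{in}_i\,{\uparrow}(\sigma.i)\quad\text{for }i=\mathrm{tag}(\sigma),\\
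&\text{function:}&({\uparrow}\sigma)(a)&={\uparrow}(\sigma\cdot{\downarrow}a)\quad\text{for all }a,\\
&\text{base:}&{\downarrow}{\uparrow}\sigma&=(\Omega(\sigma,j))_{j\in J}.
\end{aligned}
$$

If the data fit and $\rho={\uparrow}\circ\theta$ is defined, then

$$[\![n]\!]_\rho={\uparrow}[n]_\theta\qquad\text{and}\qquad{\downarrow}[\![u]\!]_\rho=[u]_\theta. \tag{1}$$

This follows by mutual induction. Constructors use (F1). Projections, conditionals and underlines use the product, sum and base cases of (F2). For an application,

$$[\![n\,u]\!]_\rho=({\uparrow}[n]_\theta)([\![u]\!]_\rho)={\uparrow}([n]_\theta\cdot{\downarrow}[\![u]\!]_\rho)={\uparrow}[n\,u]_\theta .$$

Suppose an oracle separates $s$ and $t$. Interpret dead base types by $\emptyset$ and live ones by $\mathbb F_2^J$, where $\downarrow$ is the identity. Then (F1) and (F2) define total maps $\downarrow$ and $\uparrow$ by recursion on types; the omitted cases have singleton codomain. By (1), the denotations of $s$ and $t$ differ, so $s\not\equiv t$.

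Conversely, suppose $s\not\equiv t$. Theorem 2 gives a finite model and an environment $\rho$ in which they differ. Take the pattern of this model. Choose $J$ large enough to have surjections $j\mapsto{\uparrow}\langle A,j\rangle$ onto $[\![A]\!]$ for all live $A\in\Sigma$.

At a base type $b$, let $({\downarrow}a)_j=1$ exactly when $a={\uparrow}\langle b,j\rangle$. Define $\downarrow$ elsewhere by (F1). By induction on types, $\downarrow$ is injective.

Put ${\uparrow}x=\rho(x)$ and extend $\uparrow$ by recursion on spines. Let ${\uparrow}(\sigma.i)=a_i$ if ${\uparrow}\sigma$ is $(a_0,a_1)$ or $\mathsf{in}_ia_i$. Let ${\uparrow}(\sigma\cdot{\downarrow}a)=({\uparrow}\sigma)(a)$, which is unambiguous by injectivity. Leave $\uparrow$ undefined otherwise.

Finally, put $\Omega(\sigma)=i$ if ${\uparrow}\sigma=\mathsf{in}_ia$, and $\Omega(\sigma,j)=({\downarrow}{\uparrow}\sigma)_j$, answering $0$ when ${\uparrow}\sigma$ is undefined. These data fit. By (1) and injectivity, the oracle separates $s$ and $t$. ∎

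### 3.3 Shrinking oracles

Lemma 6 gives no useful bound on the width. One might keep only the indices needed to distinguish queries with different answers. But each retained index causes new queries, which need distinguishing in turn. We instead choose all the indices at once, using a well-known fact about polynomials (cf. [21]).

**Lemma 7 (Low degree).** *If $U\subseteq\mathbb F_2^m$ is nonempty, every function $g:U\to\mathbb F_2$ is the restriction of a polynomial of degree at most $\log|U|$.*

*Proof.* Induct on $|U|$; a constant handles singletons. Otherwise, split $U$ along a coordinate into nonempty parts $U',U''$ with $|U'|\le|U|/2$. Some polynomial $\ell$ of degree one is $1$ on $U'$ and $0$ on $U''$. By induction, choose $p$ representing $g$ on $U''$ and $q$ representing $g+p$ on $U'$. Since $\deg q\le\log|U|-1$, the polynomial $p+\ell q$ works. ∎

**Lemma 8 (Shrinking).** *If an oracle of width $K$ separates $s$ and $t$, then so does one of width at most $(2+h\log(K+3))^h$.*

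*Proof.* Put $\delta=1+h\log(K+3)$. The *payload* of a spine or query is the list of all bits in its observations. Its *shape* is what remains when the values of those bits are erased.

*Step 1: making the oracle polynomial.* By inspection of the clauses, evaluating a term of depth $k$ asks at most $(K+3)^k$ queries. Thus $s$ and $t$ together ask at most $2^\delta$. For each shape, Lemma 7 gives a polynomial of degree at most $\delta$ in the payload that agrees with $\Omega$ on the queries asked. For shapes never asked, take $0$. Replace $\Omega$ by these polynomials. The evaluations of $s$ and $t$ do not change.

*Step 2: masking indices.* For $z\in\mathbb F_2^J$, define $[-]^z$ like $[-]$, but multiply the $j$-th block by $z_j$ in the clauses for $\underline n$ and $\lambda$.

Suppose $\theta$ depends on $z$, with constant shapes and with payload bits of degree at most $e\ge1$ in $z$. We claim that the bits produced by a term of depth $k$ have degree at most $e(\delta+1)^k$, and that a neutral produces a spine of constant shape. We argue by induction on the term.

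- Variables, projections, applications, $\star$, pairs and injections only copy bits or add constants.
- An abstraction gives degree at most $1+e(\delta+1)^{k-1}\le e(\delta+1)^k$.
- An underline gives degree at most $1+\delta e(\delta+1)^{k-1}\le e(\delta+1)^k$.
- For a conditional, let $a=d(n)$ and $b=\max_i d(u_i)$, so $k=1+a+b$. The payload of $\sigma=[n]^z_\theta$ has degree at most $e'=e(\delta+1)^a$. For each live summand, $w_i=[u_i]^z_{\theta,\,x\mapsto\sigma.i}$ is defined for all $z$ and has degree at most $e'(\delta+1)^b$. If only one summand is live, we are done. Otherwise the result is
$$(1+\Omega(\sigma))\,w_0+\Omega(\sigma)\,w_1,$$
of degree at most $\delta e'+e'(\delta+1)^b\le e(\delta+1)^k$.

*Step 3: choosing a monomial.* Some coordinate $p(z)$ of $[s]^z_{\mathrm{id}}+[t]^z_{\mathrm{id}}$ equals $1$ at $z=(1,\dots,1)$. Its multilinear form is therefore nonzero, and has degree at most $(\delta+1)^h$. Choose a monomial whose index set $J'$ is minimal under inclusion, and let $z$ be the indicator of $J'$. All other monomials vanish at $z$. Hence $p(z)=1$ and $|J'|\le(\delta+1)^h$.

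Extend observations over $J'$ to observations over $J$ by padding with zeros. Extend this map, $\mathrm{pad}$, to spines and queries, and put $\Omega'=\Omega\circ\mathrm{pad}$. Write $[-]'$ for evaluation with $J'$ and $\Omega'$. For every neutral or long form $u$,

$$\mathrm{pad}\,[u]'_\theta=[u]^z_{\mathrm{pad}\circ\theta}.$$

This follows by induction: in the two masked clauses, the blocks set to zero are exactly those outside $J'$, and the other clauses commute with padding. Since $p(z)=1$, the new oracle separates $s$ and $t$. ∎

**Theorem 9 (Conversion of normal forms).** *Given normal forms $\Gamma\vdash s,t\Leftarrow T$, deciding $s\equiv t$ is coNEXPTIME-complete. It is already hard for the sequent $\Gamma_0\vdash\mathbb B$.*

*Proof.* By Lemma 4 and Theorem 2, $G_\Psi(\mathsf{tt},\mathsf{ff})\equiv\mathsf{ff}$ exactly when $\Psi$ is false. This gives hardness.

For membership, suppose $s\not\equiv t$. By Lemma 6 there is a separating oracle. Take one of least width $K$, and put $L=\log(K+3)>1$. Lemma 8 gives $K\le(2+hL)^h$, so $K+3\le(6hL)^h$. Using $\log y\le2\sqrt y$, we obtain

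$$L\le h\log(6hL)\le2h\sqrt{6hL},\qquad\text{hence}\qquad L\le24h^3 .$$

A nondeterministic algorithm computes the long forms, guesses a pattern making $\Gamma$ live and a width $K\le2^{24h^3}$, and evaluates both terms. It guesses the answer to each new query and stores it for reuse. It accepts if the results differ. A partial table extends to an oracle, so Lemma 6 gives correctness.

Each evaluation makes at most $(K+3)^{h+1}$ recursive calls. An observation has at most $N(K+1)^N$ bits, and a spine contains at most $N$ observations. The running time is therefore $2^{N^{O(1)}}$. ∎

In particular, no polynomial-time algorithm turns the normal forms of [1] into unique representatives of conversion classes, since P ≠ NEXPTIME. An exponential-time one would imply EXPTIME = NEXPTIME.

## 4 Smallest interpolants

Both results of this section exclude small interpolants by counting.

**Lemma 10 (Counting).** *If $M$ is an interpolant of $t$, then in any finite model $t$ takes at most $\#[\![M]\!]$ values as the environment varies.*

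*Proof.* The function $[\![t]\!]=[\![r]\!]\circ[\![l]\!]$ factors through $[\![M]\!]$. ∎

### 4.1 Efficient procedures

**Theorem 11 (Linear gap).** *It is NEXPTIME-hard to distinguish normal judgements of size $N$ whose interpolants all have at least $N/5$ leaves from those interpolated by $\top$. Consequently, every polynomial-time interpolation procedure for normal forms returns at least $N/5$ leaves on infinitely many judgements interpolated by $\top$.*

*Proof.* Given $\Psi$, let $K$ be the size of $\Gamma_0\vdash G_\Psi(\mathsf{tt},\mathsf{ff})\Leftarrow\mathbb B$. Take fresh base types $q_1,\dots,q_K$, put $R=q_1\times\dots\times q_K$, and consider

$$\Gamma_0,\ a:R\ \vdash\ G_\Psi(\mathsf{in}_0\,a,\ \mathsf{in}_1\star)\ \Leftarrow\ R+\top .$$

Since $|R|=2K-1$, this judgement has size $N\le5K$.

If $\Psi$ is false, the term is convertible to $\mathsf{in}_1\star$ by Lemma 4 and Theorem 2. So $\top$ is an interpolant.

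If $\Psi$ is true, fix an interpretation of $o$ and $\Gamma_0$ that passes the tests. Let one set $[\![q_i]\!]$ grow while the other $[\![q_j]\!]$ are singletons. The term takes unboundedly many values, so by Lemma 10 every interpolant contains $q_i$. This holds for each $i$, which forces at least $K\ge N/5$ leaves.

If a polynomial-time procedure violated the last assertion, comparing its output with $N/5$ would decide $\Psi$, after tabulating finitely many exceptions. This contradicts P ≠ NEXPTIME. ∎

### 4.2 Arbitrary procedures

A *domino system* $W$ consists of colours $\{0,\dots,m-1\}$, with $m\ge1$, and two binary relations $H,V$ on them. A *tiling* is a colouring $\tau$ of $\mathbb Z^2$ such that, for all $i,j$,

$$(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V.$$

It is *periodic* if it factors through $(\mathbb Z/L)^2$ for some $L\ge1$. Gurevich and Koryakov [7] proved that the systems with no tiling and those with a periodic tiling are *recursively inseparable*: no decidable set contains the former and avoids the latter.

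We use the following fixed types:

$$D=(o\to o)\to o,\qquad S=D+o,$$
$$T=(o\to o)\to(o\to o\to o)\to(o\to\mathbb B)\to(\top+D).$$

An element $X$ of $D$ will be used to search for an error in a colouring. Our term reveals $X$ when the search fails and hides it when the search succeeds. On the second summand of $S$, it behaves like a search that always succeeds. If such a search is definable, that summand can be absorbed into $D$. If some colouring has no error, the term takes one value too many.

**Colourings.** Values of $f:o\to o$, $c:o\to o\to o$ and $P:o\to\mathbb B$ determine a colouring of pairs. Let $\mathrm{col}(a,b)$ be the least $e<m$ such that $P(f^e(c\,a\,b))$ is true, or $0$ if there is none. Let $\mathsf{bad}(a,b):\mathbb B$ express

$$(\mathrm{col}(a,b),\mathrm{col}(fa,b))\notin H\quad\text{or}\quad(\mathrm{col}(a,b),\mathrm{col}(a,fb))\notin V .$$

This is a Boolean function of $3m$ Boolean terms, so it is definable by nested conditionals.

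**Searching.** For $X:D$ and a Boolean term $\varphi$ with a variable $a:o$, define

$$\exists_Xa.\,\varphi\ :=\ (\lambda a.\varphi)\ \big(X\,(\lambda a.\ \mathsf{if}\ \varphi\ \mathsf{then}\ a\ \mathsf{else}\ f\,a)\big).$$

Two properties hold in every model.

**(S1)** If $\exists_Xa.\varphi$ is true, then $\varphi$ is true at some element.

**(S2)** If $X$ is $g\mapsto g^k(z)$ and $\varphi$ is true at $f^i(z)$ for some $i\le k$, then $\exists_Xa.\varphi$ is true.

The first is immediate. For the second, the iteration follows $z,f(z),f^2(z),\dots$ until $\varphi$ first holds, and then stays there.

**The term.** Define $X:D\vdash r:T$ by

$$r=\lambda f\,c\,P.\ \mathsf{if}\ \big(\exists_Xa.\,\exists_Xb.\,\mathsf{bad}(a,b)\big)\ \mathsf{then}\ \mathsf{in}_0\star\ \mathsf{else}\ \mathsf{in}_1X .$$

Let $x:S\vdash t_W\Leftarrow T$ be a normal form of

$$\mathsf{if}\big(x,\ \ X.\,r,\ \ z.\,\lambda f\,c\,P.\,\mathsf{in}_0\star\big).$$

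It is computable from $W$. Since $o$ occurs with both polarities in $S$ and $T$, every type over $o$ meets the vocabulary condition. In particular $S$, which has four leaves, is always an interpolant.

**Lemma 12 (No tiling).** *If $W$ has no tiling, then $D$ is an interpolant of $t_W$.*

*Proof.* By compactness, there is $k$ such that every colouring of $\{0,\dots,k\}^2$ violates $H$ or $V$ at some adjacent pair. Put

$$l=\mathsf{if}(x,\ \ X.\,X,\ \ z.\,\lambda g.\,g^kz).$$

By Theorem 2, it suffices to compare $r[l/X]$ and $t_W$ in finite models. They clearly agree when $x=\mathsf{in}_0X$.

Suppose $x=\mathsf{in}_1z$. Let $X$ be $g\mapsto g^k(z)$, and fix $f,c,P$. Apply the choice of $k$ to the colouring $(i,j)\mapsto\mathrm{col}(f^iz,f^jz)$. It gives $i,j\le k$ with $\mathsf{bad}(f^iz,f^jz)$ true. By (S2), $\exists_Xb.\mathsf{bad}(a,b)$ is true at $a=f^iz$. By (S2) again, $\exists_Xa.\exists_Xb.\mathsf{bad}(a,b)$ is true. Both terms therefore return $\mathsf{in}_0\star$. ∎

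**Lemma 13 (Periodic tiling).** *If $W$ has a periodic tiling, then every interpolant of $t_W$ has at least four leaves.*

*Proof.* Regard the tiling as a map $\tau$ on $(\mathbb Z/L)^2$. Passing to a multiple, assume $L\ge\max(m,2)$. Interpret every base type by $\mathbb Z/L$, and put

$$f_0(a)=a+1,\qquad c_0(a,b)=-\tau(a,b),\qquad P_0(a)\iff a=0 .$$

For these arguments $\mathrm{col}=\tau$, so $\mathsf{bad}$ is false everywhere. By (S1), for all $X$ and $z$,

$$[\![t_W]\!](\mathsf{in}_0X)\,f_0\,c_0\,P_0=\mathsf{in}_1X,\qquad[\![t_W]\!](\mathsf{in}_1z)\,f_0\,c_0\,P_0=\mathsf{in}_0\star .$$

Thus $t_W$ takes $\#[\![D]\!]+1=L^{L^L}+1$ values.

A type with one leaf has at most $L$ elements. A type with two leaves has at most $\max(2L,L^2,L^L)=L^L$. A type with three leaves has at most

$$\max\big(L+L^L,\ L^{L+1},\ L^{L^2},\ L^{L^L}\big)=L^{L^L}.$$

Lemma 10 excludes all of these. ∎

**Theorem 14 (Smallest interpolants are not computable).** *Consider normal forms $x:S\vdash t\Leftarrow T$, for the fixed types above.*

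1. *It is undecidable whether $(o\to o)\to o$ is an interpolant of $t$.*
2. *It is undecidable whether $t$ has an interpolant with at most three leaves.*
3. *No algorithm always returns an interpolant with fewer than $4/3$ times the least possible number of leaves.*
4. *When $(o\to o)\to o$ is an interpolant, the least size of normal witnesses $l,r$ is not bounded by any computable function of the size of $t$.*

*Proof.* By Lemmas 12 and 13, a decision procedure for (1) or (2), applied to $t_W$, would separate systems without tilings from systems with periodic tilings.

An algorithm as in (3) would return at most three leaves in the first case and at least four in the second. It would also separate them.

For (4), there are finitely many candidate normal forms of bounded size, up to renaming bound variables. Their typing is decidable, and so is $t\equiv r[l/y]$ by Theorem 2. A computable bound would therefore decide (1). ∎

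## 5 Related work

**Proof-relevant interpolation.** The closest work is [1], together with Čubrić's theorem [2]. Saurin [3] treats sequent calculi, and Osorio-Valencia and Saurin [4] extend this to classes of circular proofs and proofs with cuts. These results construct an interpolant without minimising it. Kanazawa [11] computes logically strongest interpolants of deductions in implicational logics, a different notion of optimality.

**Limits of interpolation procedures.** Hetzl and Jalali [12] show that standard algorithms can miss some Craig interpolants. In first-order logic, the size of an interpolant has no computable bound in terms of the implication [13]. In Theorem 14, by contrast, the logic is propositional, a normal proof is supplied, and an interpolant with four leaves is known. The undecidable question is whether one leaf can be saved.

Loader's undecidability of β-matching [19] also concerns equations with unknown λ-terms. In matching, the instance prescribes how the unknowns are used. In our problem both $l$ and $r$ are free, and counting is what constrains them.

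**Conversion with sums.** Decidability without the empty type goes back to Ghani [14], with further proofs in [15, 16]. Scherer [5] added the empty type and the finite model property on which we rely. For arbitrary terms, conversion is TOWER-complete already without sums [8, 9]. For the much weaker theory of non-distributive sums and products, it is polynomial [17]. We know of no earlier elementary upper bound for normal forms of STLC+.

**Techniques.** Testing functions at names resembles Brown and Smolka's tableaux for a λ-free fragment of simple type theory [18]. The maps $\uparrow$ and $\downarrow$ follow reflection and reification in normalisation by evaluation [20]. Lemma 7 belongs to the algebraic treatment of the Sauer–Shelah lemma [21]. The nested search of Section 4.2 is Hilbert's definition of quantifiers by ε-terms, also studied as the product of selection functions [22].

## 6 Conclusion

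**Summary.** For constant-free STLC+ with full βη-conversion, the algorithm of [1] cannot be refined to return smallest interpolants. No polynomial-time refinement approximates them within a sublinear factor. The underlying normal forms are nevertheless strong enough to bring conversion down from non-elementary complexity to coNEXPTIME, and that bound is exact.

**Future work.** Three questions remain open here.

*Larger gaps.* The undecidable gap is three leaves against four. We do not know whether an algorithm with unlimited time can stay within a constant factor, or an additive constant, of the optimum.

*Reduction instead of conversion.* Our small interpolants rely on η for sums. The results do not cover the sum-free calculus, or the variant in which $r[l/y]$ must reduce to $t$.

*Formalisation.* The proofs have not been mechanised. The oracle semantics is a mutual recursion on neutrals and normal forms, so it should suit the development of [1]. Theorem 2 would be the main prerequisite.

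## References

1. M. Lennon-Bertrand, A. Saurin. Bidirectional interpolation for the λ-calculus. ITP 2026. arXiv:2603.03083.
2. D. Čubrić. Interpolation property for bicartesian closed categories. *Arch. Math. Logic* 33, 1994.
3. A. Saurin. Interpolation as cut-introduction. FSCD 2025.
4. D. Osorio-Valencia, A. Saurin. Proof-relevant interpolation for circular proofs in linear logic. arXiv:2611.24722.
5. G. Scherer. Deciding equivalence with sums and the empty type. POPL 2017. arXiv:1610.01213.
6. G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41, 2001.
7. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
8. R. Statman. The typed λ-calculus is not elementary recursive. *Theoret. Comput. Sci.* 9, 1979.
9. L. T. D. Nguyễn. Simply typed convertibility is TOWER-complete even for safe lambda-terms. arXiv:2305.12601.
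10. R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theoret. Comput. Sci.* 9, 1979.
11. M. Kanazawa. Computing interpolants in implicational logics. *Ann. Pure Appl. Logic* 142, 2006.
12. S. Hetzl, R. Jalali. On the completeness of interpolation algorithms. LICS 2024.
13. H. Friedman. The complexity of explicit definitions. *Adv. Math.* 20, 1976.
14. N. Ghani. βη-equality for coproducts. TLCA 1995.
15. T. Altenkirch, P. Dybjer, M. Hofmann, P. Scott. Normalization by evaluation for typed lambda calculus with coproducts. LICS 2001.
16. S. Lindley. Extensional rewriting with sums. TLCA 2007.
17. R. Cockett, L. Santocanale. On the word problem for ΣΠ-categories, and the properties of two-way communication. arXiv:0904.1529.
18. C. Brown, G. Smolka. Terminating tableaux for the basic fragment of simple type theory. TABLEAUX 2009.
19. R. Loader. Higher order β matching is undecidable. *Logic J. IGPL* 11, 2003.
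20. U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. LICS 1991.
21. R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6, 1997.
22. M. Escardó, P. Oliva. Selection functions, bar recursion and backward induction. *Math. Structures Comput. Sci.* 20, 2010.
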